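# Submodular Welfare with a Cap on the Number of Winners

Claude

*Autonomous unpublished manuscript*

Opening $k$ facilities with additive profits and allocating items to submodular bidders both have approximation threshold $1-1/e$. We ask what can be achieved when the two decisions are combined. Items are to be allocated to at most $k$ sites, and each site has $r$ bins and a nondecreasing submodular profit given by a value oracle. For every $r\ge2$, we give a randomized polynomial-time algorithm with ratio $\gamma_r-\epsilon$, where

$$\gamma_r=1-\mathbb E\Big(1-\frac1{r(N+1)}\Big)^r,\qquad N\sim\mathrm{Poisson}(1).$$

No such algorithm has ratio $\gamma_r+\epsilon$ unless NP = RP. The thresholds decrease from $\gamma_2\approx0.5109$ to $\gamma_\infty\approx0.4463$. When $r$ is part of the input, beating $\gamma_\infty$ by a constant is NP-hard even for explicit coverage functions. The case $r=1$ is a combinatorial auction with at most $k$ winners. Here we achieve $0.6-\epsilon$ and rule out $0.6154$ unless NP = RP, so under this assumption the cap makes the auction strictly harder. The algorithm allows any matroid constraint on the sites.

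*Key words:* approximation algorithms; combinatorial auctions; facility location; matroids; submodular functions

## 1. Introduction

Two classic allocation problems share the approximation threshold $1-1/e$. In the first, one opens $k$ facilities, and each client brings a fixed profit to the facility that serves it. In the second, every bidder may win, but the value of a bundle is submodular. Some tasks contain both decisions. For example, a seller may be willing to contract with only $k$ firms, each of which bids through one or several divisions.

Goundan and Schulz (2007) treat these two problems as separate applications of one framework. A greedy algorithm calls an approximate *incremental oracle*, and the error of the oracle enters the guarantee through a fixed formula. This suggests a question that seems not to have been asked. If the incremental step of the first problem is itself an instance of the second, how do the two losses combine?

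Assuming NP ≠ RP and value-oracle access, we find the exact answer when each firm has $r\ge2$ divisions. When each firm has one division, we determine it to within $0.016$.

### 1.1. Preliminaries

All submodular functions are normalized and nondecreasing. We write $\rho_a(S)=f(S\cup\{a\})-f(S)$. The **multilinear extension** $F(\pi)$ is the expected value of $f$ on a set containing each element $a$ independently with probability $\pi_a$. An algorithm has **ratio** $\gamma\le1$ if its expected value is at least $\gamma z_{opt}$, where $z_{opt}$ is the optimal value. We use four standard facts; for the last two, see Calinescu et al. (2011) and Chekuri et al. (2010).

**(S1)** $f(O)\le f(S)+\sum_{a\in O}\rho_a(S)$ for all sets $O$ and $S$.

**(S2)** If a random set $S\subseteq O$ contains each element of $O$ with probability at least $p$, then $\mathbb Ef(S)\ge pf(O)$. Independence is not required.

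**(S3)** $F$ is linear in each direction $\mathbf 1_a$ and convex in each direction $\mathbf 1_a-\mathbf 1_{a'}$.

**(S4)** Given a point $z$ in the polytope $P(\mathcal F)$ of a matroid, one can sample $I\in\mathcal F$ in polynomial time with $\Pr[i\in I]=z_i$ and with $\mathbb Ef(I)\ge F(z)$ for every submodular $f$.

### 1.2. Problem Description and Literature Survey

**k-SITE WELFARE**

*Instance:* A set $U$ of $n$ items, a set $B$ of $m$ sites with $r$ bins each, and an integer $k$. For each site $i$, a submodular function $f_i$ on the set $E=U\times\{1,\dots,r\}$ of item–bin pairs, given by a value oracle.

*Task:* Choose $I\subseteq B$ with $|I|\le k$ and sets $S_i\subseteq E$ for $i\in I$, using each item at most once overall, so as to maximize $\sum_{i\in I}f_i(S_i)$.

In the *matroid version*, $I$ must be independent in a matroid $(B,\mathcal F)$ given by an independence oracle. In an *auction instance*, each bin is a bidder with a submodular valuation on $U$, and $f_i$ is the sum of the valuations at site $i$.

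With $r=1$ and additive profits, this is the location problem of Cornuéjols et al. (1977), whose ratio $1-1/e$ is optimal (Feige (1998)). Fleischer et al. (2006) added packing constraints to the bins. Given an $\alpha$-approximation for a single bin, with $\alpha\ge1$, Goundan and Schulz (2007) obtained ratio $1/(\alpha+1)$ for that variant. The continuous greedy method yields $1-e^{-1/\alpha}-\epsilon$ for separable assignment problems of this kind (Calinescu et al. (2011); see also Ganz Rozenman et al. (2026)).

With $k=m$, ratio $1-1/e$ is achievable (Calinescu et al. (2011)) and optimal (Khot et al. (2005), Mirrokni et al. (2008)).

We know of no earlier analysis of the combined problem. Known tools give a baseline. The approximate demand oracle of Sviridenko et al. (2017) solves the configuration LP within $1-1/e$, and rounding loses that factor again. This gives about $(1-1/e)^2\approx0.40$.

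The closest work on compounded losses is that of Rubinstein et al. (2015), who proved hardness $1-e^{-(1-1/e)}$ for adaptive seeding with costs; see also Cellinese et al. (2018). Their sites share one objective and one budget, whereas ours compete for items. Barman et al. (2021) found Poisson thresholds for concave coverage problems, and we use their hardness construction. Other borrowed techniques are credited where they appear.

## 2. Motivation

When $r$ is large, filling one site is already a general winner determination problem, for which $\alpha=e/(e-1)$. The formula $1-e^{-1/\alpha}$ would then predict a ratio of $0.4685$. However, the analysis behind that formula relies on a submodular objective, and this property is lost.

**OBSERVATION 1.** *Even for $r=1$, the optimal welfare of a set of sites is not submodular.*

*Proof.* There are three items $a,b,c$. Site 0 values them at $1,1,2$, additively up to a budget of 2. Sites 1, 2 and 3 want only $a$, $b$ and $c$, respectively, at value 1. The sets $\{0,3\}$, $\{0,1,3\}$ and $\{0,2,3\}$ have welfare 3, while all four sites have welfare 4. □

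In fact, the predicted ratio is NP-hard to attain. The constants $\gamma_r$ decrease to $\gamma_\infty=1-\mathbb Ee^{-1/(N+1)}$, and our results are as follows, up to an arbitrarily small $\epsilon$.

| Bins per site | Ratio achieved | Upper bound | Assumption |
|---|---|---|---|
| $r=1$ | $0.6$ | $0.6154$ | NP ≠ RP |
| $r=2$ | $\gamma_2\approx0.5109$ | $\gamma_2$ | NP ≠ RP |
| fixed $r\ge3$ | $\gamma_r$ | $\gamma_r$ | NP ≠ RP |
| part of the input | $\gamma_\infty\approx0.4463$ | $\gamma_\infty$ | P ≠ NP (NP ≠ RP if randomized) |

At $r=1$, the formula for $\gamma_r$ evaluates to $1-1/e$. The first row shows that this is the one case in which the formula fails.

Section 3 shows how to divide one item among the open sites. Section 4 turns this into an algorithm for arbitrary submodular profits and extends it to hard capacities. Section 5 proves the upper bounds, and Section 6 lists open questions.

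## 3. Sharing a Single Item

Let $\theta_1=3/5$, and let $\theta_r=\gamma_r$ for $r\ge2$. A *claimant* with *demand* $u\in(0,1]$ values a share $s\in[0,1]$ of an item at

$$g_u(s)=1-(1-s/r)^{r/u}.$$

This function is concave and nondecreasing. In Section 4, $u$ will be the fraction of the item that a site requests, conditional on being open.

Put $\kappa=1$ if $r\ge2$, and $\kappa=4/5$ if $r=1$.

**LOTTERY RULE**

**Step 1:** Mark each claimant independently with probability $\kappa$ times its demand. If nobody is marked, repeat this step.

**Step 2:** Choose a marked claimant uniformly at random.

The share of a claimant is its probability of being chosen. The rule is related to the fair contention resolution of Feige and Vondrák (2010), but here it must serve concave utilities of different shapes at once.

**LEMMA 1.** *Let $z_i\ge0$ and $u_i\in(0,1]$ satisfy $\sum_iz_iu_i=1$, and let $K_i\sim\mathrm{Poisson}(z_i)$ be independent. Apply the LOTTERY RULE to $K_i$ claimants of demand $u_i$, for each $i$, and one extra claimant of any demand $u$. The share $s$ of the extra claimant satisfies $\mathbb Eg_u(s)\ge\theta_r$.*

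*Proof.* Let $N$ be the number of other claimants marked in one execution of Step 1. Then $N\sim\mathrm{Poisson}(\kappa)$. With $Y=\Pr[N=0\mid K]$ and $V=\mathbb E[1/(N+1)\mid K]$, we have

$$s=\frac{\kappa uV}{1-(1-\kappa u)Y},\qquad Y\le V\le\frac{1+Y}2. \tag{1}$$

Appendix A treats $r=1$, so assume $r\ge2$. Bernoulli's inequality gives $(1-s/r)^{-1/u}\ge1+s/(u(r-s))$. Hence $1-g_u(s)\le\psi(t)$, where

$$\psi(t)=\Big(1-\frac1t\Big)^r,\qquad t=\frac{ur}s+1-u=\frac rV+(1-u)\Big(1-\frac{rY}V\Big)\ge1 .$$

The function $\psi$ is convex on $[1,(r+1)/2]$ and concave afterwards. The point $r/V$ lies in the concave part. The tangent there takes the value $(1-V/r)^r(1-V)\ge0=\psi(1)$ at $t=1$, so it lies above $\psi$ on all of $[1,\infty)$. Writing $c(V)=V(1-V/r)^{r-1}$, we obtain

$$1-g_u(s)\le(1-V/r)^r+(1-u)\,c(V)\,(V/r-Y). \tag{2}$$

We claim that

$$c(V)(V/2-Y)\le c(2/3)\,\frac{1-3Y}4 . \tag{3}$$

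On $(0,1]$, the function $c(V)$ is nondecreasing and $c(V)/V$ is nonincreasing. Also, $V/2-Y\le(1-3Y)/4$ by (1). There are three cases.

- If $Y\le1/3$, then $V\le2/3$ and $1-3Y\ge0$, so (3) follows from $c(V)\le c(2/3)$.
- If $Y>1/3$ and $V\ge2/3$, then $1-3Y<0$, so (3) follows from $c(V)\ge c(2/3)$.
- If $1/3<Y\le V<2/3$, then $c(V)\ge\frac32Vc(2/3)$ and $V/2-Y<0$. It suffices to show that $3V^2-6VY+3Y-1\le0$. This expression is convex in $V$. It equals $-3Y^2+3Y-1<0$ at $V=Y$, and $1/3-Y<0$ at $V=2/3$.

Since $V/r\le V/2$ and $\mathbb EY=1/e>1/3$, inequality (3) shows that the last term of (2) has nonpositive expectation. By Jensen's inequality,

$$\mathbb E(1-V/r)^r\le\mathbb E\Big(1-\frac1{r(N+1)}\Big)^r=1-\gamma_r. \qquad\square$$

We now pass from Poisson claimants to a random independent set. The argument adapts the duality between contention resolution and correlation gaps (Chekuri et al. (2014)).

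**LEMMA 2.** *Let $z\in P(\mathcal F)$ and $u_i\in[0,1]$ satisfy $\sum_iz_iu_i\le1$, and draw $I$ as in (S4). There are shares $s_i(I)\ge0$ with $\sum_{i\in I}s_i(I)\le1$ such that, whenever $z_iu_i>0$,*

$$\mathbb E\big[g_{u_i}(s_i(I))\mid i\in I\big]\ge\theta_r .$$

*Proof.* Ignore the sites with $z_iu_i=0$. Each choice of shares defines a vector with coordinates $\mathbb E[\mathbf 1_{i\in I}\,g_{u_i}(s_i(I))]$. The vectors dominated by one of these form a closed convex set. By separation, it suffices to show for all weights $c_i\ge0$ that

$$\mathbb EW(\mathbf 1_I)\ge\theta_r\sum_ic_iz_i .$$

Here $W(K)$ is the largest total utility obtainable by dividing the item among $K_i$ claimants with utility $c_ig_{u_i}$, for each $i$.

Let $d_i(p)$ be the length of $\{s\in[0,1]:c_ig_{u_i}'(s)>p\}$. An optimal division serves the highest marginal utilities first, so

$$W(K)=\int_0^\infty\min\Big\{1,\sum_iK_id_i(p)\Big\}\,dp .$$

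Thus $W$ is submodular on sets and concave in each $K_i$. By (S4), replacing $\mathbf 1_I$ with independent $\mathrm{Bernoulli}(z_i)$ variables does not increase $\mathbb EW$. Neither does replacing these, one at a time, with $\mathrm{Poisson}(z_i)$ variables, because a concave sequence lies below the line through its values at 0 and 1.

Add dummy claimants of weight 0 and demand 1 to make $\sum_iz_iu_i=1$, and apply the LOTTERY RULE. Poisson variables satisfy $\mathbb E[K_i\Phi(K)]=z_i\mathbb E\Phi(K+\mathbf 1_i)$ for every bounded $\Phi$. Lemma 1 therefore gives $\mathbb EW(K)\ge\theta_r\sum_ic_iz_i$. □

## 4. The Algorithm over General Matroids

We need to relate the utilities $g_u$ to an arbitrary submodular function $f$ on $E$. For $y\in\mathbb R_+^E$, let $R_y$ contain each element $a$ independently with probability $1-e^{-y_a}$, and put $G(y)=\mathbb Ef(R_y)$. Then $\partial_aG(y)=\mathbb E\rho_a(R_y)$.

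The next lemma is the analysis of measured continuous greedy (Feldman et al. (2011)), with a separate running time for each element. With equal times, it is the linear inequality behind non-oblivious search (Filmus and Ward (2014), Zhang et al. (2022)).

**LEMMA 3.** *For $u,T\in\mathbb R_+^E$, define*

$$y_a(t)=u_a\max\{T_a-t,0\},\qquad w_a=\int_0^{T_a}e^{-t}\,\partial_aG(y(t))\,dt .$$

*Then, for every $O\subseteq E$,*

$$G(y(0))-\langle w,u-\mathbf 1_O\rangle\ge\int_0^\infty e^{-t}f(\{a\in O:T_a>t\})\,dt .$$

*Proof.* Integration by parts gives $G(y(0))=\int_0^\infty e^{-t}G(y(t))\,dt+\langle w,u\rangle$. By (S1),

$$f(\{a\in O:T_a>t\})\le G(y(t))+\sum_{a\in O:\,T_a>t}\partial_aG(y(t)).$$

Multiply by $e^{-t}$ and integrate. □

We also use bipartite pipage rounding (Ageev and Sviridenko (2004), Gandhi et al. (2006)).

**LEMMA 4.** *Suppose that vectors $\pi_i\in[0,1]^E$, $i\in I$, assign total probability at most 1 to each item. One can sample sets $S_i$ in polynomial time that use each item at most once and satisfy $|S_i|\le\lceil\sum_a\pi_{ia}\rceil$ and $\mathbb E\sum_if_i(S_i)\ge\sum_iF_i(\pi_i)$.*

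*Proof.* View each fractional coordinate as an edge between its site and its item. Take a cycle in this multigraph, or a maximal path if there is no cycle. Change its coordinates alternately by $+\xi$ and $-\xi$. Here $\xi$ has mean zero and takes the two values at which some coordinate first becomes integral.

By (S3), the expectation of $\sum_iF_i$ does not decrease. The total at a vertex changes only if that vertex has a single fractional edge, so it never passes the next integer. Repeat until all coordinates are integral. □

Delete the loops of the matroid and scale so that $\max_{i,a}f_i(\{a\})=1$. Then $z_{opt}\ge1$. Every feasible solution is an integral point of

$$Q=\Big\{(z,x):\ z\in P(\mathcal F),\ x\ge0,\ \sum_bx_{ijb}\le z_i\ \ \forall i,j,\ \ \sum_{i,b}x_{ijb}\le1\ \ \forall j\Big\}.$$

Let $D=m(1+nr)$ be the number of coordinates. Put $\eta=\epsilon/8$ and $\delta=\eta/D^3$, and let $Q'$ consist of the points of $Q$ with all $z_i\ge\delta$. For such a point, write $u_{ijb}=x_{ijb}/z_i$, and let $u_i$ be the vector of these numbers at site $i$.

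A **plan** for $(z,x)\in Q'$ consists of sets $I_1,\dots,I_L\in\mathcal F$ and times $T_{ij}^\ell\ge0$, for $i\in I_\ell$ and $j\in U$. With $\Lambda_i=\{\ell:i\in I_\ell\}$, it must satisfy:

**(P1)** $\sum_{i\in I_\ell}\sum_b\big(1-\exp(-u_{ijb}T_{ij}^\ell)\big)\le1$ for all $j$ and $\ell$.

**(P2)** $|\Lambda_i|\ge(1-\eta)z_iL$ for all $i$.

**(P3)** For all $i$ and $j$, the average of $1-\exp(-T_{ij}^\ell)$ over $\ell\in\Lambda_i$ is at least $\theta_r-3\eta$.

**LEMMA 5.** *A plan for any point of $Q'$ can be computed in polynomial time, with exponentially small failure probability.*

*Proof.* Draw $I_1,\dots,I_L$ independently as in (S4). Fix an item $j$, and apply Lemma 2 to the demands $\bar u_i=\sum_bu_{ijb}$. Put

$$q_i^\ell=\max\{\eta,\ 1-g_{\bar u_i}(s_i(I_\ell))\},$$

or $q_i^\ell=\eta$ if $\bar u_i=0$. Since $v\mapsto1-q^v$ is concave,

$$\sum_b\big(1-(q_i^\ell)^{u_{ijb}}\big)\le r\big(1-(q_i^\ell)^{\bar u_i/r}\big)\le s_i(I_\ell).$$

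So the times $T_{ij}^\ell=-\ln q_i^\ell$ satisfy (P1). Conditional on $i\in I_\ell$, the mean of $1-q_i^\ell$ is at least $\theta_r-\eta$. Because $z_i\ge\delta$, Hoeffding's inequality shows that a polynomial $L$ suffices for the following to hold with the stated probability: (P2) is satisfied, and for every site and item the average of $1-q_i^\ell$ over $\Lambda_i$ is at least $\theta_r-2\eta$.

We need not compute the shares of Lemma 2. For each item, treat $q_i^\ell\in[\eta,2]$ as variables and impose

$$\sum_{i\in I_\ell}\sum_b\max\{0,1-(q_i^\ell)^{u_{ijb}}\}\le1\quad\forall\ell,\qquad \frac1{|\Lambda_i|}\sum_{\ell\in\Lambda_i}(1-q_i^\ell)\ge\theta_r-3\eta\quad\forall i.$$

These constraints are convex. They remain satisfied if each coordinate of the above solution is increased by at most $\eta$, so the feasible region contains a cube of side $\eta$. The ellipsoid method finds a feasible point, and we set $T_{ij}^\ell=\max\{0,-\ln q_i^\ell\}$. □

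Given a plan, apply Lemma 3 to $f_i$ and $u_i$, giving the pair $(j,b)$ the time $T_{ij}^\ell$. Let $V_i$ and $w_i$ be the averages of $G(y(0))$ and $w$ over $\ell\in\Lambda_i$. The **direction** of the plan is the vector $d$ whose $z_i$-coordinate is $V_i-\langle w_i,u_i\rangle$ and whose $x_i$-coordinates are $w_i$. We follow these directions by online gradient ascent (Zinkevich (2003)).

**GRADIENT ALGORITHM FOR k-SITE WELFARE**

**Initialization:** Choose $p\in Q'$. Set $\lambda:=\eta/(4D^2)$ and $H:=\lceil4D^3/\eta^2\rceil$.

**Step 1:** Compute a plan for $p$, and an estimate $\hat d$ of its direction with $\|\hat d-d\|\le\eta/D$.

**Step 2:** Replace $p$ with the Euclidean projection of $p+\lambda\hat d$ onto $Q'$. If fewer than $H$ plans have been computed, go to Step 1.

**Step 3:** Choose one of the plans and an index $\ell$ uniformly at random. Open $I_\ell$, and apply Lemma 4 to the probabilities $1-\exp(-u_{ijb}T_{ij}^\ell)$.

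**THEOREM 1.** *For every $r\ge1$ and $\epsilon\in(0,1)$, the GRADIENT ALGORITHM has ratio $\theta_r-\epsilon$ for the matroid version of k-SITE WELFARE. Its running time is polynomial in the input size, $r$ and $1/\epsilon$.*

*Proof.* Suppose that all plans and estimates are correct, which we arrange with probability at least $1-\eta$. The output is feasible by (P1). Let $p^*\in Q$ represent an optimal solution, with open sites $I^*$ and sets $O_i$.

Consider a plan for $p=(z,x)$. Draw $\ell$ uniformly from $\Lambda_i$, and draw $t$ from the exponential distribution with mean 1. By (P3), each event $T_{ij}^\ell>t$ has probability at least $\theta_r-3\eta$. Lemma 3 and (S2) give

$$\langle d,p^*\rangle=\sum_{i\in I^*}\big(V_i-\langle w_i,u_i-\mathbf 1_{O_i}\rangle\big)\ge(\theta_r-3\eta)z_{opt}. \tag{4}$$

If this plan is chosen in Step 3, then by Lemma 4 and (P2) the expected value of the output is at least

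$$\frac1L\sum_i|\Lambda_i|V_i\ge(1-\eta)\sum_iz_iV_i=(1-\eta)\langle d,p\rangle. \tag{5}$$

It remains to compare $\langle d,p\rangle$ with $\langle d,p^*\rangle$ on average. We have $0\le w_{ia}\le1$ and $\sum_au_{ia}\le n$, while (P1) gives $0\le V_i\le n$. Hence $\|d\|\le D$ and $\|\hat d\|\le2D$. The diameter of $Q$ is at most $\sqrt D$.

The point $p'=(1-m\delta)p^*+m\delta\,(\mathbf 1/m,0)$ lies in $Q'$, and $|\langle d,p'-p^*\rangle|\le m\delta D^{3/2}\le\eta$. Index the iterations by $\tau$. Projection onto $Q'$ does not increase the distance to $p'$, so

$$\|p_{\tau+1}-p'\|^2\le\|p_\tau-p'\|^2-2\lambda\langle\hat d_\tau,p'-p_\tau\rangle+4\lambda^2D^2 .$$

Summing gives

$$\frac1H\sum_\tau\langle\hat d_\tau,p'-p_\tau\rangle\le\frac D{2\lambda H}+2\lambda D^2\le\eta .$$

Replacing $\hat d_\tau$ with $d_\tau$, and then $p'$ with $p^*$, costs at most $\eta$ each. By (4) and $z_{opt}\ge1$, the average of $\langle d_\tau,p_\tau\rangle$ is at least $(\theta_r-6\eta)z_{opt}$. Inequality (5) and the failure probability now give ratio $\theta_r-8\eta$. The running time is justified below. □

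### 4.1. Discussion on Running Time

The numbers $V_i$ and $w_{ia}$ are expectations of random variables in $[0,nr]$, each of which can be sampled with at most two value queries. Polynomially many samples therefore suffice in Step 1. The polytope $Q'$ has a polynomial-time separation oracle, so the projections can be computed to exponential precision (Grötschel et al. (1988)). The number of iterations is polynomial in $D$ and $1/\epsilon$.

### 4.2. Application to Hard Capacities

The location problem of Goundan and Schulz (2007) limits what each facility can hold. Our algorithm accommodates limits on the number of items.

**COROLLARY 1.** *If each site $i$ may receive at most $l_i$ items, for positive integers $l_i$, then ratio $\gamma_\infty-\epsilon$ is achievable in randomized polynomial time for the matroid version.*

*Proof.* Add the constraints $\sum_ax_{ia}\le l_iz_i$ to $Q$. Use $\kappa=1$ and the concave utility $g_u(s)=1-\exp(-\min\{1,s/u\})$. By (1), $s\ge uV$, so Jensen's inequality gives Lemma 1 with $\gamma_\infty$ in place of $\theta_r$. Lemma 2 follows as before.

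In Lemma 5, replace the lower bound $\eta$ on $q$ with $1/e$. Condition (P1) holds because $\sum_b(1-q^{u_{ijb}})\le\bar u_i\ln(1/q)\le s_i$. Sites with $\bar u_i=0$ have $1-q=1-1/e\ge\gamma_\infty$. All times are now at most 1, so the probabilities at site $i$ in Step 3 sum to at most $l_i$. Lemma 4 preserves this bound. □

By Theorem 2 below, this ratio is optimal when $r$ is part of the input.

## 5. Hardness Results

All instances in this section use only the constraint $|I|\le k$. We start from the following form of LABEL COVER (Barman et al. (2021), Proposition 3.2; see also Dudycz et al. (2020)).

An instance is a regular $h$-uniform hypergraph, with a projection $\pi_{\mathbf e,v}:\Sigma\to\Gamma$ for each edge $\mathbf e$ and vertex $v\in\mathbf e$. For all fixed $h\ge2$ and $\zeta>0$, and a sufficiently large fixed alphabet $\Gamma$, it is NP-hard to distinguish these cases:

- **Yes:** Some labeling of the vertices by $\Sigma$ makes all $h$ projected labels agree on every edge.
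- **No:** Under every labeling, at most a $\zeta$ fraction of the edges have two vertices whose projected labels agree.

The next lemma is essentially the construction of Feige (1998) and Barman et al. (2021). We prove it because we need it for multisets of every size.

**LEMMA 6.** *Fix $\eta>0$. Consider families of subsets of a set $\Omega$, divided into $k$ groups of equal size, in which every set has $|\Omega|/k$ points. It is NP-hard to distinguish these cases:*

- ***Yes:*** *One can choose a set from each group so that the chosen sets partition $\Omega$.*
- ***No:*** *For every multiset of $\lambda k$ sets, $\lambda\ge0$, and every concave nondecreasing $\varphi:\mathbb Z_{\ge0}\to[0,1]$,*

$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\varphi(N_\omega)\le\mathbb E\varphi(\mathrm{Poisson}(\lambda))+\eta(1+\lambda), \tag{6}$$

*where $N_\omega$ counts the chosen sets containing $\omega$.*

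*Proof.* Take $h\ge\max\{2,2/\eta\}$ and $\zeta=\eta/h^4$, and let $k$ be the number of vertices. The points are the pairs $(\mathbf e,\chi)$, where $\mathbf e$ is an edge and $\chi$ is a map from $\Gamma$ to the vertices of $\mathbf e$. Group $v$ has one set for each $\sigma\in\Sigma$. This set contains $(\mathbf e,\chi)$ if $v\in\mathbf e$ and $\chi(\pi_{\mathbf e,v}(\sigma))=v$. Regularity gives the stated set size. In the Yes case, the labeling covers each point exactly once.

In the No case, the multiset assigns a list of labels to each vertex. Let $M_{\mathbf e}$ be the total length of the lists on $\mathbf e$. Its average is $\lambda h$, so at most a $\lambda/h$ fraction of the edges have $M_{\mathbf e}>h^2$.

Call one of the other edges *colliding* if two of its vertices have listed labels with the same projection. Choosing a random label from each nonempty list produces an agreement on a colliding edge with probability at least $h^{-4}$. Hence at most an $\eta$ fraction of the edges collide.

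Fix a remaining edge and draw $\chi$ uniformly. Then $N_\omega=\sum_\tau n_\tau\xi_\tau$, where $n_\tau$ counts the listed labels projecting to $\tau$, and the $\xi_\tau$ are independent $\mathrm{Bernoulli}(1/h)$ variables. By concavity, replacing $n_\tau\xi_\tau$ with a $\mathrm{Binomial}(n_\tau,1/h)$ variable does not decrease $\mathbb E\varphi$. The resulting sum is within total variation distance $M_{\mathbf e}/h^2$ of $\mathrm{Poisson}(M_{\mathbf e}/h)$.

Finally, $\lambda\mapsto\mathbb E\varphi(\mathrm{Poisson}(\lambda))$ is nonnegative and concave. Averaging over the edges bounds the left side of (6) by $\mathbb E\varphi(\mathrm{Poisson}(\lambda))+2\lambda/h+\eta$. □

We apply (6) to functions of the form $\varphi(N)=Ng(1/N)$, with $\varphi(0)=0$. These are concave and nondecreasing whenever $g$ is bounded, concave and nondecreasing on $[0,\infty)$ with $g(0)=0$.

### 5.1. Explicit Coverage Functions

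**THEOREM 2.** *If $r$ is part of the input, then for every $\epsilon>0$ it is NP-hard to achieve ratio $\gamma_\infty+\epsilon$ for k-SITE WELFARE, even when every $f_i$ is an explicit coverage function.*

*Proof.* We use the family of Lemma 6 twice. Let $A_{v,1},\dots,A_{v,r}$ be the sets of group $v$. The sites are the sets $A$ of the family, and the cap is $k$. The items are the pairs $(\omega,v)$ of a point and a group. Placing $(\omega,v)$ in bin $b$ of site $A$ covers $\{\omega\}\times A_{v,b}$ if $\omega\in A$, and covers nothing otherwise. The profit of a site is the fraction of $\Omega\times\Omega$ that it covers.

In the Yes case, the partition determines both the open sites and the bins, and the total profit is 1.

In the No case, we may assume that exactly $k$ sites are open. Fix $\omega$. The $N_\omega$ open sites containing $\omega$ receive fractions of the $k$ items $(\omega,\cdot)$ that sum to at most 1. By (6) with $\varphi(N)=\min\{1,N\}$, a fraction $\lambda$ covers at most $1-e^{-\lambda}+2\eta$ of $\{\omega\}\times\Omega$. By concavity, these amounts total at most

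$$N_\omega(1-e^{-1/N_\omega})+2\eta N_\omega .$$

The average of $N_\omega$ is 1. Applying (6) again, with $N\sim\mathrm{Poisson}(1)$, bounds the profit by $\mathbb E[N(1-e^{-1/N})]+4\eta=\gamma_\infty+4\eta$. □

### 5.2. A Fixed Number of Bins

For fixed $r$, we replace the inner set system with a hidden partition of the items, as in Mirrokni et al. (2008). Making two copies of each site will handle $r=1$.

**THEOREM 3.** *Fix positive integers $r,\mu$ with $r\mu\ge2$, and put*

$$\gamma_{r,\mu}=1-\mathbb E\Big(1-\frac1{r(N+1)}\Big)^{r\mu},\qquad N\sim\mathrm{Poisson}(\mu).$$

*Unless NP = RP, no randomized polynomial-time value-oracle algorithm has ratio $\gamma_{r,\mu}+\epsilon$, for any constant $\epsilon>0$, on auction instances with $r$ bins per site.*

*Proof.* Let $\nu=r\mu$ and $g(x)=1-\max\{0,1-x\}^\nu$. On $[0,1]\times[0,\infty)$, define

$$\Phi(x,y)=\begin{cases}1-(1-x)(1-y)^{\nu-1}&\text{if }x\ge y,\\[2pt] g\big((x+(\nu-1)y)/\nu\big)&\text{if }x\le y.\end{cases}$$

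The two branches have the same value and gradient on $x=y$. Since $\nu\ge2$, both partial derivatives are nonnegative and nonincreasing in each variable.

Let $\delta=\epsilon/(4\nu)$. Take a bundle of items, and a part $J$ containing a $1/\nu$ fraction of it. If a set $S$ contains a fraction $x$ of $J$ and a fraction $y$ of the rest of the bundle, put

$$v_J(S)=\Phi(x,y+\delta)-\Phi(0,\delta).$$

This function is submodular, takes values in $[0,1]$, and satisfies $v_J(J)\ge1-\epsilon/4$. Call $S$ *balanced* for $J$ if $x\le y+\delta$. If a balanced set contains a fraction $s$ of the whole bundle, then

$$v_J(S)=g(s+\delta')-g(\delta')\le g(s),\qquad\text{where }\delta'=(\nu-1)\delta/\nu. \tag{7}$$

In particular, its value does not depend on $J$.

Take a family from Lemma 6 with $\eta(1+\mu)\le\epsilon/2$, and let $M$ be its encoding length. For each $\omega\in\Omega$, create a bundle of $\nu M$ items. Split it uniformly at random into equal parts $J_{\omega,c,b}$, for $1\le c\le\mu$ and $1\le b\le r$. Create a site $(A,c)$ for each set $A$ and each $c$, and allow $\mu k$ open sites. Bidder $b$ at site $(A,c)$ has valuation

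$$\frac1{\nu|\Omega|}\sum_{\omega\in A}v_{J_{\omega,c,b}} .$$

Every feasible solution has value at most 1. The reduction knows the parts, so it can answer all value queries in polynomial time.

In the Yes case, open all copies of the sets in the partition and give each bidder its own parts. This shows that $z_{opt}\ge1-\epsilon/4$.

In the No case, fix the random bits of the algorithm and imagine answering its queries by the formula in (7). Its queries and output are then independent of the parts. By Hoeffding's inequality, a fixed set is unbalanced for a given part with probability at most $e^{-\delta^2M/2}$. So, with probability $1-o(1)$, all queried and output sets are balanced for all parts, and the imagined run is the actual run.

In that event, let $N_\omega$ count the open sites $(A,c)$ with $\omega\in A$. The bundle of $\omega$ is useful to $rN_\omega$ bidders. By (7) and concavity, the value of the output is at most the average of

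$$\varphi(N_\omega)=\frac{N_\omega}\mu\,g\Big(\frac1{rN_\omega}\Big)\in[0,1].$$

For $N\sim\mathrm{Poisson}(\mu)$, we have $\mathbb E\varphi(N)=\mathbb Eg(1/(r(N+1)))=\gamma_{r,\mu}$. By (6), the value is at most $\gamma_{r,\mu}+\epsilon/2$.

An algorithm with ratio $\gamma_{r,\mu}+\epsilon$ therefore exceeds $\gamma_{r,\mu}+\epsilon/2$ with probability at least $\epsilon/4$ in the Yes case, and with probability $o(1)$ in the No case. This gives NP ⊆ BPP, and hence NP = RP. □

**COROLLARY 2.** *Assume NP ≠ RP. The supremum of the ratios of randomized polynomial-time value-oracle algorithms for k-SITE WELFARE is $\gamma_r$ for each fixed $r\ge2$. For $r=1$, it lies between $3/5$ and*

$$\gamma_{1,2}=1-e^{-2}-\frac{e^{-2}}2\sum_{\ell\ge1}\frac{2^\ell}{\ell\cdot\ell!}=0.61538\ldots$$

*Proof.* Combine Theorem 1 with Theorem 3, taking $\mu=1$ for $r\ge2$ and $\mu=2$ for $r=1$. □

## 6. Concluding Remarks and Open Questions

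The constant $\gamma_r$ has a simple interpretation. Because good sites are hard to select, an open site shares its items with a Poisson number $N$ of rivals. Because good bundles are hard to find, its share $1/(N+1)$ is worth only $1-(1-\frac1{r(N+1)})^r$. For $r\ge2$, Theorem 1 shows that these are the only losses. Three questions remain.

- Is $\gamma_{1,2}$ the threshold for auctions with at most $k$ winners? Any sharing rule that improves Lemma 1 for $r=1$ improves Theorem 1 without further changes.
- What is the threshold with hard capacities when $r$ is fixed?
- For fixed $r$, can explicit coverage functions be approximated better than general submodular functions?

## Appendix A: Proof of Lemma 1 for One Bin per Site

Here $\kappa=4/5$, and we must show that $\mathbb E(1-s)^{1/u}\le0.4$. Define

$$\phi(Y)=\Big(\frac{1-Y}{1-(1-\kappa u)Y}\Big)^{1/u},\qquad b(\ell)=\Big(1-\frac{\kappa u}{\ell+1}\Big)^{1/u}.$$

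If $Y=1$, then $s=1$. Otherwise, (1) can be rewritten as

$$1-s=\frac{1-Y}{1-(1-\kappa u)Y}\;\mathbb E\Big[1-\frac{\kappa u}{N+1}\,\Big|\,K,\ N\ge1\Big],$$

and Jensen's inequality gives

$$(1-s)^{1/u}\le\phi(Y)\,\mathbb E[b(N)\mid K,\ N\ge1]. \tag{8}$$

With $y=Y/(1-Y)$, we have $\phi(Y)/(1-Y)=(1+y)(1+\kappa uy)^{-1/u}$. For $u<1$, this is largest at $y=(1-\kappa)/(\kappa(1-u))$. Hence

$$\phi(Y)\le C(u)(1-Y),\qquad C(u)=\frac1\kappa\Big(\frac{1-u}{1-\kappa u}\Big)^{(1-u)/u}, \tag{9}$$

with $C$ extended to $[0,1]$ by continuity. The numbers $a_\ell=\int_\kappa^1t^{\ell-1}dt$ decrease, and

$$\ln(\kappa C(u))=-a_1+\sum_{\ell\ge1}(a_\ell-a_{\ell+1})u^\ell .$$

So $C$ is log-convex. Direct evaluation gives $C(0)<1.0235$, $C(0.7)<1.061$ and $C(1)=1.25$.

**The case $u\le0.7$.** By (8), (9) and $\ln(1-x)\le-x-x^2/2$,

$$\mathbb E(1-s)^{1/u}\le C(u)\sum_{\ell\ge1}\frac{e^{-\kappa}\kappa^\ell}{\ell!}\exp\Big(-\frac\kappa{\ell+1}-\frac{\kappa^2u}{2(\ell+1)^2}\Big).$$

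The right side is a sum of log-convex functions of $u$, so it suffices to check the endpoints. Evaluate the first four terms of the sum, and bound the rest by $\Pr[N\ge5]<0.00142$. The sum is below $0.3905$ at $u=0$ and below $0.3742$ at $u=0.7$. Both products with $C(u)$ are below $0.4$.

**The case $u\ge0.7$.** For $\ell\ge1$, we have $0\le b(\ell)-b(1)\le\kappa(\frac12-\frac1{\ell+1})$. Moreover,

$$\kappa\,\mathbb E\Big[\Big(\frac12-\frac1{N+1}\Big)\mathbf 1_{N\ge1}\Big]=\frac\kappa2(1+e^{-\kappa})-(1-e^{-\kappa})<0.0291 .$$

So (8) and (9) give

$$\mathbb E(1-s)^{1/u}\le b(1)\,\mathbb E\phi(Y)+0.0291\,C(u). \tag{10}$$

Put $\beta=1-\kappa u\le0.44$ and $Y_0=\mathbb EY=e^{-\kappa}<0.45$. We have $\phi'(Y)=-\kappa\phi(Y)/((1-Y)(1-\beta Y))$, and $\phi''(Y)$ has the sign of $2\beta Y-\beta-1/5$. Thus $\phi$ is concave on an initial interval containing $Y_0$, and convex on the rest of $[0,1]$. At $Y=1$, its tangent at $Y_0$ takes the value

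$$\phi(Y_0)\Big(1-\frac\kappa{1-\beta Y_0}\Big)\ge0=\phi(1).$$

The tangent therefore lies above $\phi$, so $\mathbb E\phi(Y)\le\phi(Y_0)$.

With $c=\kappa/(e^\kappa-1)$, write

$$A(u)=b(1)\phi(Y_0)=\Big(\frac{1-0.4u}{1+cu}\Big)^{1/u},\qquad \ln A(u)=-\int_0^1\Big(\frac{0.4}{1-0.4ut}+\frac c{1+cut}\Big)dt .$$

The integral shows that $\ln A$ is concave. Also, $A(1)<0.3631$ and $(\ln A)'(1)=-\ln A(1)-\frac23-\frac c{1+c}>-0.05$. The right side of (10) is therefore at most

$$0.3631\,e^{0.05(1-u)}+0.0291\,C(u).$$

This function is convex, and it is below $0.3995$ at both $u=0.7$ and $u=1$. □
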